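# Elementary Likelihood Asymptotics for Seasonally Persistent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demodulated Whittle likelihood of McCoy, Olhede and Stephens (2007) is considered for a Gaussian series with a spectral pole at an unknown frequency. Their main result asserts that the estimators of the pole and of the long memory parameter converge at rates $N$ and $N^{1/2}$, with Cauchy and normal limits respectively. A short, self-contained proof of both rates and of the normal limit is given, with the short memory parameters estimated jointly. The proof shows further that every moment of the rescaled errors is bounded. It follows that the remaining assertion, the Cauchy limit, is false. The argument needs no approximation to the covariances of individual periodogram ordinates, and no earlier consistency theorem.

**Keywords:** Demodulation; Gegenbauer process; moment bounds; Whittle likelihood.

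## 1 Introduction

In this paper we revisit maximum likelihood estimation of the location $\xi$ and strength $\delta$ of a spectral pole. McCoy, Olhede and Stephens (2007), henceforth MOS, evaluate the periodogram on a grid that moves with the posited pole. They make three assertions about the resulting estimators:

* **(a)** the estimators exist, and converge at rates $N$ and $N^{1/2}$ (their Theorem 2);
* **(b)** $\sqrt N(\hat\delta-\delta^\star)$ is asymptotically normal (their Theorem 5);
* **(c)** $N(\hat\xi-\xi^\star)$ converges in law to $\sqrt5/(2\pi\sqrt2)$ times a standard Cauchy variable (also their Theorem 5).

We prove (a) and (b) in strengthened form, and we disprove (c). Their Theorem 5 therefore cannot be proved as stated. We do not supply a replacement limit law for the pole estimator.

### 1.1 The Seasonally Persistent Model

Let $\{X_t\}$ be a zero-mean stationary Gaussian series whose even spectral density belongs to the family

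$$f(\lambda;\xi,\vartheta)=\frac{g(\lambda;\beta)}{|2\cos2\pi\lambda-2\cos2\pi\xi|^{2\delta}}=f^\dagger(\lambda;\xi,\vartheta)\,|\lambda-\xi|^{-2\delta},\qquad 0\le\lambda\le\tfrac12 .$$

Here $\vartheta=(\delta,\beta)\in\Theta=[0,\frac12]\times\mathcal B\subset\mathbb R^d$, and $g$ is the short memory factor, written $\sigma_\epsilon^2|h|^2$ by MOS. True values carry a star, and $\xi^\star,\delta^\star\in(0,\frac12)$. MOS take the model from Giraitis, Hidalgo and Robinson (2001) without listing regularity conditions in full. We use the customary ones.

* **(C1)** The set $\mathcal B$ is compact, and $g$ is positive and continuously differentiable for $\lambda\in[0,\frac12]$ and $\beta$ in a neighbourhood of $\mathcal B$.
* **(C2)** The point $\beta^\star$ is interior to $\mathcal B$, no other $\beta\in\mathcal B$ gives the same function $g$, and the components of $\nabla_\beta\log g(\cdot\,;\beta^\star)$ are linearly independent.

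If $g$ is known, then $\vartheta=\delta$ and (C2) is void. Put

$$s(\lambda)=\nabla_\vartheta\log f(\lambda;\xi^\star,\vartheta^\star),\qquad \mathcal F=\int_0^{1/2}s(\lambda)s(\lambda)^\top d\lambda .$$

The true density $f^\star$ determines $\xi^\star$ and $\delta^\star$ through its singularity, and then $\beta^\star$ by (C2). The matrix $\mathcal F$ is positive definite, because the $\delta$ component of $s$ is unbounded while the others are bounded and linearly independent.

### 1.2 The Periodogram and the Demodulated Likelihood

For a sample of even size $N=2M$, let

$$Z(\lambda)=N^{-1/2}\sum_{t=0}^{N-1}X_te^{-2\pi it\lambda},\qquad I(\lambda)=|Z(\lambda)|^2 .$$

Write a posited pole $\xi\in[0,\frac12]$ as $\xi=(k+a)/N$, with an *index* $k\in\{0,\dots,M\}$ and an *offset* $a\in A_k$. Here $A_k=[-\frac12,\frac12]$, except that $A_0=[0,\frac12]$ and $A_M=[-\frac12,0]$. The demodulated grid is $\lambda_j=(j+a)/N$, $1\le j\le M-1$, and sums over $j$ have this range unless indicated. The log-likelihood of MOS is

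$$\ell(k,a,\vartheta)=\sum_j\{\log\eta_j-\eta_jI(\lambda_j)\},\tag{1}$$

where $\eta_j=1/f(\lambda_j;\xi,\vartheta)$ for $j\ne k$, and

$$\eta_k=\frac1{B(\delta)N^{2\delta}f^\dagger(\xi;\xi,\vartheta)},\qquad B(\delta)=\int_{-\infty}^\infty\frac{\sin^2\pi x}{(\pi x)^2}|x|^{-2\delta}dx .$$

The function $B$ is continuous on $[0,\frac12)$ and tends to $B(\frac12)=\infty$. The range $|x|\le1$ alone gives $B\ge\frac12$.

The estimator $(\hat k,\hat a,\hat\vartheta)$ is any measurable maximizer of (1), and $\hat\xi=(\hat k+\hat a)/N$. Thus, where $N\xi$ has two nearest integers, the one with the larger likelihood is used.

It is convenient to separate the factor $B$ from the weights. Set $L(x)=\log|2\sin(\pi x/N)|$ for $1\le|x|\le N-1$, set $L(0)=\log(2\pi/N)$, and define

$$u_j(k,a,\vartheta)=2\delta\{L(j-k)+L(j+k+2a)\}-\log g(\lambda_j;\beta).\tag{2}$$

Then $\eta_j=e^{u_j}$ for $j\ne k$, and $\eta_k=e^{u_k}/B(\delta)$.

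### 1.3 Contributions of the Paper

1. We bound the covariance matrix of the standardized Fourier coefficients in operator norm (Lemma 1). This gives one maximal inequality for arbitrary weights (Lemma 2), which provides all the stochastic uniformity that is needed.
2. We obtain both rates in a single step, with all moments and without a preliminary consistency proof (Theorem 1).
3. We show that the offset does not affect smooth periodogram averages to first order (Lemma 3), and deduce the normal limit (Theorem 2).
4. We rule out the Cauchy limit (Corollary 1).

### 1.4 Connections with Earlier Work

The closest work is that of Giraitis et al. (2001), who prove the analogues of (a) and (b) for a Whittle estimator whose pole is confined to a fixed grid. We follow them in measuring error by $N|\xi-\xi^\star|+N|\vartheta-\vartheta^\star|^2$, and in setting a deterministic drift against a random fluctuation. MOS argue for (a) by reduction to that proof. The comparison of a posited pole with a nearly true pole *on the same grid* is taken from their Appendix A.5. No result of either paper is used here.

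Hidalgo (2005) gives distribution theory for a different, semiparametric estimator of the pole. Song (2026, Theorem 20) shows that prediction risk is locally linear in the displacement of the pole, a population counterpart of part of Lemma 4.

Our tools are classical. The order of the bias in Lemma 1 is familiar from Robinson (1995). Comparison with the periodogram of white noise is Bartlett's approximation, developed for weighted sums by Giraitis and Koul (2013) when the pole is at zero. These authors bound covariances entry by entry. We instead use the device by which Stein (1957) treats power weights for singular integrals: subtract the unweighted operator, and dominate the difference by a homogeneous kernel. Obtaining moments by dividing the local parameter space into cells is in the tradition of Ibragimov and Has'minskii (1981). For the use of Sobolev embedding in that setting, see Yoshida (2011).

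## 2 Distributional Results for the Demodulated Periodogram

Let $k^\star$ be any integer sequence with $k^\star-N\xi^\star$ bounded. All estimates are for sufficiently large $N$. The positive constants $c$ and $C$ may depend on the model and on the bound for $k^\star-N\xi^\star$, but not on $N,j,k,a$ or $\vartheta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.1 Second Order Properties

Represent the series, and an accompanying standard Gaussian white noise, as

$$X_t=\int_{-1/2}^{1/2}e^{2\pi it\lambda}\sqrt{f^\star(\lambda)}\,dW(\lambda),\qquad \epsilon_t=\int_{-1/2}^{1/2}e^{2\pi it\lambda}\,dW(\lambda).$$

Let $u_j^\star=u_j(k^\star,a,\vartheta^\star)$ and $n_j=\max(1,|j-k^\star|)$. Define the following functions of the offset:

$$U_j=e^{u_j^\star/2}Z(\lambda_j),\qquad Y_j=|U_j|^2,\qquad \zeta_j=N^{-1/2}\sum_{t=0}^{N-1}\epsilon_te^{-2\pi it\lambda_j}.$$

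**Lemma 1.** *Uniformly in $|a|\le\frac12$,*

* *(i) $\mathrm E|\sum_jb_jU_j|^2\le C|b|^2$ for every complex vector $b$;*
* *(ii) $\mathrm E|U_j-\zeta_j|^2\le C/n_j$;*
* *(iii) $|\mathrm EY_j-1|\le C\log(2n_j)/n_j$ and $\mathrm E|\partial_aU_j|^2\le C$.*

*Proof.* See Appendix A.2. ∎

### 2.2 Weighted Sums

For a real vector $w$, put

$$T_w=\sum_jw_j(Y_j-\mathrm EY_j).$$

The weights will depend on $a$ and on $v=\sqrt N(\vartheta-\vartheta^\star)$, and $\nabla$ denotes the derivative in $(a,v)$. For a box $Q\subset[-\frac12,\frac12]\times\mathbb R^d$, let

$$\|T\|_Q=\sup_Q|T|+\sup_{y\ne y'\in Q}\frac{|T(y)-T(y')|}{|y-y'|^{1/2}} .$$

**Lemma 2.** *Let $w:Q\to\mathbb R^{M-1}$ be non-random and continuously differentiable, with $|w|+|\nabla w|\le r$. Then $\mathrm E\|T_w\|_Q^p\le C_pr^p$ for each $p\ge1$. The constant depends on $Q$ only through its side lengths.*

*Proof.* See Appendix A.3. ∎

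At offset zero, the variables $\mathcal E_j=|\zeta_j(0)|^2$ are independent standard exponentials. We say that a sequence of vectors $w$ has *profile* $\phi$ if the step function $\sqrt N\,w_{\lfloor N\lambda\rfloor}$ converges to $\phi$ in $L^2(0,\frac12)$. Entries with index zero are taken to vanish.

**Lemma 3.** *If $w$ has a profile, then $T_w=\sum_jw_j(\mathcal E_j-1)+o_p(1)$ for each fixed $a$.*

*Proof.* See Appendix A.3. ∎

## 3 Asymptotic Properties of the Estimators

### 3.1 Separation of Parameter Values

On the grid with offset $a$, define

$$z_j=u_j(k,a,\vartheta)-u_j^\star,\qquad D=1+|k-k^\star|+|v|^2,\qquad \chi(x)=\frac{x^2}{3(1+x^2)} .$$

The next lemma is deterministic.

**Lemma 4.** *Throughout the parameter space,*

$$|\nabla z|\le C,\qquad |z|^2\le CD,\qquad \sum_j\chi(z_j)\ge cD-C .$$

*The first two bounds also hold for $\vartheta$ in a fixed compact neighbourhood of $\Theta$.*

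*Proof.* See Appendix A.4. ∎

### 3.2 Existence and Rates of Convergence

**Theorem 1 (Existence, Consistency and Moments).** *Under (C1) and (C2), the likelihood (1) attains its maximum, and for every $q>0$,*

$$\sup_N\ \mathrm E\left(N|\hat\xi-\xi^\star|+N|\hat\vartheta-\vartheta^\star|^2\right)^q<\infty .\tag{3}$$

*Proof.* See Appendix A.5. ∎

**Note I.** With $k^\star$ a nearest integer to $N\xi^\star$, the proof of (3) uses only

$$\ell(\hat k,\hat a,\hat\vartheta)\ge\ell(k^\star,\hat a,\vartheta^\star)-1 .\tag{4}$$

It therefore covers maximizers and near-maximizers over any parameter set containing a fixed neighbourhood of the truth. In particular, (3) does not depend on our conventions for ties and endpoints. It also shows that $(\hat\xi,\hat\delta)$ lies in the open square $(0,\frac12)^2$ used by MOS with probability tending to one.

### 3.3 Asymptotic Distributions

**Theorem 2 (Distribution of the Regular Estimators).** *Under (C1) and (C2),*

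$$\sqrt N(\hat\vartheta-\vartheta^\star)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\mathcal F^{-1}),$$

*and all moments converge.*

*Proof.* See Appendix A.6. ∎

**Corollary 1 (Failure of the Cauchy Limit).** *No subsequence of $N(\hat\xi-\xi^\star)$ converges in law to a non-degenerate Cauchy variable.*

*Proof.* If a subsequence converges in law to $V$, then (3) and Fatou's lemma give $\mathrm E|V|<\infty$. A Cauchy variable is not integrable. ∎

**Note II.** MOS reach (c) by normalizing the score in $\xi$ by $N^{3/2}$ and the observed information by $N^{5/2}$. In computing the variances, their Appendix A.8 discards the covariances between periodogram derivatives at distinct ordinates. The bound given there, $O(k^{-2}\log^2j)$ for $\log N<k<j$, sums to order $N\log N$, whereas $o(N)$ is required. Such covariances can cancel the diagonal terms completely. Indeed, $\sum_{j=0}^{N-1}I((j+a)/N)=\sum_tX_t^2$ for every $a$, so the derivatives over a complete grid sum to zero. Corollary 1 does not rely on this diagnosis.

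## 4 Example: The Gegenbauer Process

Suppose that $g$ is known. The Fourier series of $\log|2\sin\pi x|$ gives

$$s(\lambda)=4\sum_{r\ge1}\frac{\cos(2\pi r\xi^\star)\cos(2\pi r\lambda)}r,\qquad \mathcal F=4\sum_{r\ge1}\frac{\cos^2(2\pi r\xi^\star)}{r^2}=2\pi^2\left\{\tfrac13-2\xi^\star+4(\xi^\star)^2\right\}.$$

This is the limit of $N^{-1}\sum_j(\partial_\delta\log\eta_j)^2$, the normalized information for $\delta$ in MOS. Theorem 2 thus gives assertion (b), and substituting $\hat\xi$ estimates the variance consistently. Since $s$ integrates to zero, estimating $\sigma_\epsilon^2$ as well leaves this variance unchanged.

## 5 Discussion

The offset is the only feature of the pole that changes the frequencies at which the data are examined. When two parameter values share an offset, their log-likelihood ratio is bounded above by a negative drift of order $D$ plus a Gaussian quadratic form of order $D^{1/2}$. Both rates follow from this comparison, and the dependence of the likelihood on the offset never has to be expanded.

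The distribution of the pole estimator does depend on that finer structure. We have shown that $N(\hat\xi-\xi^\star)$ is tight and that all its subsequential limits have finite moments of every order. We make no claim that the full sequence converges. The interval $\hat\xi\pm3.20/N$ of MOS was calibrated from the Cauchy law, so its nominal 95% level is not justified by that derivation.

## A Appendix: Proofs

### A.1 Three Standard Inequalities

**Homogeneous kernels** (Hardy et al., 1952, Theorem 319). If $K\ge0$ is homogeneous of degree $-1$ on $(0,\infty)^2$ and $\int_0^\infty K(x,1)x^{-1/2}dx<\infty$, then the integral operator with kernel $K$ is bounded on $L^2(0,\infty)$.

**Morrey's inequality** (Adams and Fournier, 2003, Theorem 4.12). For a box $Q\subset\mathbb R^{d+1}$, an exponent $p\ge2(d+1)$ and a continuously differentiable $T$,

$$\|T\|_Q^p\le C\int_Q(|T|^p+|\nabla T|^p),$$

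where $C$ depends only on $p$ and the side lengths.

**Gaussian quadratic forms** (Janson, 1997, Theorem 5.10). A polynomial $T$ of degree two in jointly Gaussian variables satisfies $\|T\|_p\le(p-1)\|T\|_2$ for $p\ge2$.

We use the last of these as follows. Let $P$ and $V$ be centred complex vectors with jointly Gaussian real and imaginary parts, and suppose that $\mathrm E|\sum b_jV_j|^2\le\kappa^2|b|^2$ for all $b$. Then $T=\operatorname{Re}\sum P_j\overline{V_j}$ satisfies

$$\|T-\mathrm ET\|_p\le C_p\,\kappa\,(\mathrm E|P|^2)^{1/2}.\tag{A-1}$$

To see this, regard the vectors as real and write $P=G\gamma$ and $V=H\gamma$, with $\gamma$ standard Gaussian. Then $T=\gamma^\top G^\top H\gamma$ has variance at most $2\|G^\top H\|_{\rm HS}^2\le2\|H\|_{\rm op}^2\|G\|_{\rm HS}^2\le2\kappa^2\mathrm E|P|^2$.

### A.2 Bounding the Standardized Transform

*Proof of Lemma 1.* The functions $e_j(\lambda)=N^{-1/2}\sum_{t=0}^{N-1}e^{2\pi it(\lambda-\lambda_j)}$ are orthonormal on $[-\frac12,\frac12]$. With $\rho_j=e^{u_j^\star}f^\star$,

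$$U_j=\int e_j\sqrt{\rho_j}\,dW,\qquad \zeta_j=\int e_j\,dW .$$

Put $x=N(|\lambda|-\xi^\star)$ and $n=j-k^\star$. The distance from $\lambda$ to $\lambda_j$ modulo one is at least $\big||\lambda|-\lambda_j\big|=|x-n+O(1)|/N$. Summing the geometric series, and using summation by parts for the derivative, gives

$$|e_j|+|\partial_ae_j|\le\frac{C\sqrt N}{1+|x-n|}.\tag{A-2}$$

By (2),

$$\rho_j(\lambda)=\frac{f^\dagger(|\lambda|;\xi^\star,\vartheta^\star)}{f^\dagger(\lambda_j;(k^\star+a)/N,\vartheta^\star)}\left(\frac{n_j}{|x|}\right)^{2\delta^\star}.$$

The function $\log f^\dagger$ is Lipschitz in $(\lambda,\xi)$ for $\xi$ near $\xi^\star$. Hence the logarithm of the first factor is bounded, and is $O\{(1+|x-n|)/N\}$. We claim that, for $\alpha=1,2$,

$$\frac{|\rho_j^{\alpha/2}-1|}{1+|x-n|}\le CK_\alpha(|x|,n_j),\qquad K_\alpha(x,y)=\frac{1+(y/x)^{\alpha\delta^\star}}{x+y}.\tag{A-3}$$

If $|x-n|<|n|/2$, then $|\log\rho_j|\le C(1+|x-n|)/n_j\le C$ and $|x|+n_j\le3n_j$, which gives the claim. Otherwise $|x|+n_j\le5(1+|x-n|)$, and the claim follows from $\rho_j\le C(n_j/|x|)^{2\delta^\star}$.

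Combining (A-2) and (A-3), and changing variables,

$$\mathrm E\Big|\sum_jb_j(U_j-\zeta_j)\Big|^2\le C\int_0^\infty\Big\{\sum_j|b_j|K_1(x,n_j)\Big\}^2dx .\tag{A-4}$$

For a single term with $b_j=1$, the integral is $n_j^{-1}\int_0^\infty K_1(x,1)^2dx$. This is finite because $\delta^\star<\frac12$, proving (ii).

For general $b$, put $h=\sum_j|b_j|\mathbf 1_{[n_j,n_j+1)}$. Each value of $n_j$ occurs at most three times, so $\int h^2\le3|b|^2$. Also $K_1(x,n_j)\le2K_1(x,y)$ for $y\in[n_j,n_j+1]$, so the sum in braces is at most $2\int K_1(x,y)h(y)\,dy$. The homogeneous kernel inequality applies, again because $\delta^\star<\frac12$, and bounds (A-4) by $C|b|^2$. Since $\mathrm E|\sum b_j\zeta_j|^2=|b|^2$, this proves (i).

Finally, (A-2) and (A-3) give

$$\int(|e_j|^2+|\partial_ae_j|^2)\,|\rho_j-1|\,d\lambda\le C\int_{-\infty}^\infty\frac{K_2(|x|,n_j)}{1+|x-n|}\,dx\le\frac{C\log(2n_j)}{n_j}.\tag{A-5}$$

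For the last step, split the integral at $|x|=n_j/2$. On the inner range the denominator is at least $n_j/2$, and $K_2$ has bounded integral. On the outer range $K_2\le3/\max(n_j,|x-n|)$.

As $\mathrm EY_j-1=\int|e_j|^2(\rho_j-1)\,d\lambda$, the first part of (iii) follows from (A-5). So does the second, since $|\partial_au_j^\star|\le C$ and $\int|\partial_ae_j|^2d\lambda\le4\pi^2$. ∎

### A.3 Properties of Weighted Sums

*Proof of Lemma 2.* We may assume $p\ge2(d+1)$. The sum $T_w$ and its first partial derivatives are sums of at most two centred forms of the type in (A-1). In each, $V=U$, and $P_j$ is one of

$$w_jU_j,\qquad(\partial w_j)U_j,\qquad2w_j\,\partial_aU_j .$$

By Lemma 1(i) and (iii), $\kappa\le C$ and $\mathrm E|P|^2\le Cr^2$. Hence $\mathrm E(|T_w|^p+|\nabla T_w|^p)\le C_pr^p$ at each point of $Q$. Now take expectations in Morrey's inequality. ∎

*Proof of Lemma 3.* Both sums are linear in $w$ and have $L^2$ norm at most $C|w|$. By density, it suffices to treat $w_j=N^{-1/2}\phi(\lambda_j)$, where $\phi$ is smooth with compact support in $(0,\frac12)$.

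We first pass to white noise. Write $Y_j-|\zeta_j|^2=\operatorname{Re}\{(U_j-\zeta_j)\overline{(U_j+\zeta_j)}\}$. By (A-1) and Lemma 1(i) and (ii),

$$\Big\|T_w-\sum_jw_j(|\zeta_j|^2-1)\Big\|_2^2\le C\sum_j\frac{w_j^2}{n_j}\le\frac{C\log N}N .$$

We next remove the offset. Extend $\phi$ by zero to $[0,1]$ and then periodically, and let $c_r$ be its Fourier coefficients. For large $N$ the sum over $j$ may be extended to $0\le j<N$, which gives

$$\sum_j\phi(\lambda_j)|\zeta_j|^2=\sum_{r\in\mathbb Z}c_r\sum_{\substack{0\le t,t'<N\\ t-t'\equiv r\ (\mathrm{mod}\ N)}}\epsilon_t\epsilon_{t'}\,e^{2\pi ia(r-t+t')/N}.$$

The terms with $t-t'=r$ do not involve $a$, and for each $r$ there are at most $|r|$ other terms. The sum therefore differs from its value at $a=0$ by at most $2\sum_r|rc_r|<\infty$ in $L^1$ norm. Centring and dividing by $\sqrt N$ yields

$$\sum_jw_j(|\zeta_j|^2-1)=N^{-1/2}\sum_j\phi(j/N)(\mathcal E_j-1)+o_p(1).$$

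The lemma follows because $\phi(j/N)-\phi(\lambda_j)=O(1/N)$. ∎

### A.4 The Separation Bounds

*Proof of Lemma 4.* **Upper bounds.** Put $\langle x\rangle=\max\{1,\operatorname{dist}(x,N\mathbb Z)\}$. On the domain of $L$, the quantity $e^{L(x)}$ lies between constant multiples of $\langle x\rangle/N$, and $|e^{L(x)}-e^{L(y)}|\le C|x-y|/N$. Consequently

$$|L(x)|\le C+\log\frac N{\langle x\rangle},\qquad |L(x)-L(y)|\le\log\left\{1+\frac{C|x-y|}{\min(\langle x\rangle,\langle y\rangle)}\right\}.$$

Also $|L'(x)|\le1/\langle x\rangle$ for $x\ne0$.

For any shift $y$, the integer part of $\langle j+y\rangle$ takes each value at most four times as $j$ varies. Thus the squares of $L$ sum to $O(N)$, and those of $L'$ sum to $O(1)$. By (2) and (C1),

$$|\nabla z|\le C,\qquad|u(k,a,\vartheta)-u(k,a,\vartheta^\star)|\le C|v| .$$

With $m=k-k^\star$, the same counting gives

$$|u(k,a,\vartheta^\star)-u^\star|^2\le C\int_0^\infty\log^2\left(1+\frac{C|m|}t\right)dt\le C|m| .$$

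Hence $|z|^2\le CD$.

**Lower bound.** If the bound fails, there is a sequence of sample sizes and parameter values along which

$$D\to\infty,\qquad D^{-1}\sum_j\chi(z_j)\to0 .\tag{A-6}$$

Since $D\le CN$, we have $N\to\infty$. Pass to a subsequence on which $(\xi,\vartheta)\to(\xi',\vartheta')$ and $v/\sqrt D\to b$. We apply Fatou's lemma three times.

First, for almost every $\lambda$,

$$z_{\lfloor N\lambda\rfloor}\to\log f^\star(\lambda)-\log f(\lambda;\xi',\vartheta').$$

Since $\int_0^{1/2}\chi(z_{\lfloor N\lambda\rfloor})\,d\lambda=N^{-1}\sum_j\chi(z_j)\to0$, this limit vanishes almost everywhere. Hence $(\xi',\vartheta')=(\xi^\star,\vartheta^\star)$, and $\tau=(D/N)^{1/2}\to0$.

Second, the two poles in the definition of $z$ differ by at most $\tau^2$, while $(\vartheta-\vartheta^\star)/\tau\to b$. So $z_{\lfloor N\lambda\rfloor}/\tau\to-b^\top s(\lambda)$ for almost every $\lambda$, and

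$$\tfrac13b^\top\mathcal Fb\le\liminf\ \tau^{-2}\int_0^{1/2}\chi(z_{\lfloor N\lambda\rfloor})\,d\lambda=0$$

by (A-6). Hence $b=0$, and therefore $|m|/D\to1$.

Third, consider the ordinates between the two poles, $j=k^\star+\lfloor my\rfloor$ with $0<y<1$ fixed. By (2),

$$z_j=2\delta^\star\{L(j-k)-L(j-k^\star)\}+2(\delta-\delta^\star)L(j-k)+o(1)\ \longrightarrow\ 2\delta^\star\log\frac{1-y}y ,$$

since the middle term is $O\{\tau\log(1/\tau)\}$. It follows that

$$\liminf\ |m|^{-1}\sum_j\chi(z_j)\ge\int_0^1\chi\left(2\delta^\star\log\frac{1-y}y\right)dy>0 ,$$

which contradicts (A-6). ∎

### A.5 Existence and Moment Bounds

*Proof of Theorem 1.* For each of the finitely many $k$, the likelihood is a continuous map from the compact set $A_k\times\Theta$ to $[-\infty,\infty)$. The maximum is therefore attained.

Let $k^\star$ be a nearest integer to $N\xi^\star$. For large $N$, the point $(k^\star,a,\vartheta^\star)$ is admissible for every offset, so (4) holds. Writing $\eta_j^\star$ for the weights at that point,

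$$\Lambda=\ell(k,a,\vartheta)-\ell(k^\star,a,\vartheta^\star)=\sum_j\log\frac{\eta_j}{\eta_j^\star}-\sum_j(\eta_j-\eta_j^\star)I(\lambda_j).$$

Since $B\ge\frac12$, the first sum is at most $C+\sum_jz_j$. For the second, we use

$$e^x-1\ge x+\chi(x).$$

This holds because $e^x-1-x$ is at least $x^2/e$ for $x\ge-1$, and at least $1/e$ for $x\le-1$. Define

$$w_j=\begin{cases}z_j+\chi(z_j),&j\notin\{k,k^\star\},\\-2,&j\in\{k,k^\star\}.\end{cases}$$

Then $(\eta_j-\eta_j^\star)I(\lambda_j)\ge w_jY_j$ for every $j$. In the first case the left side equals $(e^{z_j}-1)Y_j$, and in the second it is at least $-\eta_j^\star I(\lambda_j)\ge-2Y_j$. Therefore

$$\Lambda\le C-\sum_j(w_j-z_j)-\sum_jw_j(\mathrm EY_j-1)-T_w .$$

The function $\chi$ is smooth, bounded and Lipschitz, and $\chi(0)=0$. Lemma 4 thus gives

$$|w|+|\nabla w|\le C\sqrt D,\qquad\sum_j(w_j-z_j)\ge\sum_j\chi(z_j)-C-2|z|\ge cD-C\sqrt D .$$

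By Lemma 1(iii), the vector $(\mathrm EY_j-1)_j$ has bounded Euclidean norm. The Cauchy–Schwarz inequality now yields

$$\Lambda\le-cD+C\sqrt D+|T_w| .\tag{A-7}$$

Cover the parameter space by cells $\{k\}\times Q$, where $Q=A_k\times(\mathbf i+[0,1]^d)$ in the coordinates $(a,v)$ and $\mathbf i\in\mathbb Z^d$. On such a cell, $D$ lies between constant multiples of

$$D_{k,\mathbf i}=1+|k-k^\star|+|\mathbf i|^2 .$$

For large $N$, the bound on $|w|+|\nabla w|$ holds on the whole of every cell that meets the parameter space, by the last sentence of Lemma 4.

Suppose the estimator lies in a cell for which $D_{k,\mathbf i}$ exceeds a suitable constant. Then (4) and (A-7) force $\|T_w\|_Q\ge cD_{k,\mathbf i}$. By Lemma 2 and Markov's inequality,

$$\mathrm P\big\{\hat k=k,\ (\hat a,\hat v)\in Q\big\}\le C_pD_{k,\mathbf i}^{-p/2}.$$

After enlarging $C_p$, this holds for the remaining cells too. Writing $\hat D$ for the value of $D$ at the estimator,

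$$\mathrm E\hat D^q\le C_{p,q}\sum_{m\in\mathbb Z}\ \sum_{\mathbf i\in\mathbb Z^d}(1+|m|+|\mathbf i|^2)^{q-p/2}.$$

The right side does not depend on $N$, and is finite for large $p$. The quantity in parentheses in (3) is at most $\hat D$, and it is bounded for each of the finitely many excluded sample sizes. This proves (3). ∎

### A.6 Asymptotic Normality

*Proof of Theorem 2.* Let $s_j$ be the average of $s$ over $[j/N,(j+1)/N]$, and put

$$S_N=N^{-1/2}\sum_js_j(\mathcal E_j-1).$$

The weights $N^{-1/2}s_j$ have profile $s$, and $\max_j|s_j|=O(\log N)$. By the Lindeberg theorem, $S_N$ converges in law to $\mathcal N(0,\mathcal F)$.

Fix any sequence $k^\star$ with $k^\star-N\xi^\star$ bounded, and a box $Q=[-\frac12,\frac12]\times[-R,R]^d$. We show that, uniformly on $Q$,

$$\ell(k^\star,a,\vartheta^\star+v/\sqrt N)-\ell(k^\star,a,\vartheta^\star)=v^\top S_N-\tfrac12v^\top\mathcal Fv+o_p(1).\tag{A-8}$$

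Take $k=k^\star$ in the definition of $z$, and now let $w_j=e^{z_j}-1$. By (2),

$$\sqrt N|z_j|\le C\{1+\log(N/n_j)\}.$$

Thus $\max_j|z_j|=O(N^{-1/2}\log N)$, and $|w|+|\nabla w|\le C$ by Lemma 4.

The step function $\sqrt Nz_{\lfloor N\lambda\rfloor}$ is dominated by $C(1+|\log|\lambda-\xi^\star||)$. At almost every $\lambda$ it converges to $-v^\top s(\lambda)$, uniformly on $Q$. So $z$ and $w$ both have profile $-v^\top s$, and

$$\sum_j(w_j-z_j)\to\tfrac12v^\top\mathcal Fv\quad\text{uniformly on }Q.$$

The factor $B$ contributes $o(1)(1+Y_{k^\star})$ to the left side of (A-8), by its continuity at $\delta^\star$. Lemmas 1 and 2 give $\sup_aY_{k^\star}=O_p(1)$. Uniformly on $Q$, the left side of (A-8) is therefore

$$-\sum_j(w_j-z_j)-\sum_jw_j(\mathrm EY_j-1)-T_w+o_p(1).$$

The second sum is $O(N^{-1/2}\log^3N)$ by Lemma 1(iii). By Lemma 3, $T_w+v^\top S_N\to0$ in probability at each point of $Q$. Its Hölder norm is $O_p(1)$ by Lemma 2, so approximation on a finite net makes the convergence uniform. This proves (A-8).

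Put $\tilde v=\mathcal F^{-1}S_N$. This sequence is tight, and by Theorem 1 so are $\hat v$ and $\hat k-N\xi^\star$. Outside an event of arbitrarily small probability, $\hat k$ is therefore one of finitely many choices of $k^\star$, and $\hat v,\tilde v\in[-R,R]^d$ for a fixed $R$. On this event $\tilde v$ is admissible for large $N$, since $\vartheta^\star$ is interior. As $\hat\vartheta$ maximizes $\ell(\hat k,\hat a,\cdot)$, (A-8) gives

$$0\le\ell(\hat k,\hat a,\hat\vartheta)-\ell(\hat k,\hat a,\vartheta^\star+\tilde v/\sqrt N)=-\tfrac12(\hat v-\tilde v)^\top\mathcal F(\hat v-\tilde v)+o_p(1).$$

Hence $\hat v=\mathcal F^{-1}S_N+o_p(1)$, which is the stated limit. Convergence of moments follows from (3). ∎
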